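\documentclass[12pt,a4paper]{article}
\usepackage[textwidth=16cm,textheight=22cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\setlist[enumerate]{leftmargin=*,label=\normalfont{(\alph*)}}
\usepackage[section]{algorithm}
\usepackage{algpseudocode}
\usepackage{url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\dist}{dist}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}

\title{A One-Integral Complexity Proof for\\ Derivative-Free Subspace Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the global convergence and worst-case complexity bounds
stated in [Z.~Zhang, arXiv:2501.04536] for a derivative-free subspace framework. The number of
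iterations needed to make the gradient small is bounded by a logarithm plus one integral over
function values. Evaluating this integral yields the nonconvex, convex, and strongly convex bounds
with explicit constants. No recurrence is solved, and no rate for the function values is needed.
The convex case carries the customary boundedness hypothesis, and an example shows that the bound
is false without it.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns derivative-free methods for the problem
\[
    \min\{f(x) : x\in\RR^n\}.
\]
The following assumption is in force throughout.

\begin{assumption}\label{asm:f}
The function $f:\RR^n\to\RR$ is differentiable, $\nabla f$ is $L$-Lipschitz for some $L>0$,
and $f_*=\inf f$ is finite.
\end{assumption}

The norm is Euclidean. Given iterates $\{x_k\}$, we write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$,
and $r_k=f_k-f_*$. The Lipschitz condition will enter through the standard inequality
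\begin{equation}\label{eq:taylor}
    |f(x+d)-f(x)-\nabla f(x)^\top d| \;\le\; \frac L2\|d\|^2 \qquad (x,d\in\RR^n).
\end{equation}

Zhang~\cite[Subsection~3.1]{Zhang25} states that a derivative-free subspace framework reaches
$\|g_k\|\le\epsilon$ within $\cO(\nu^{-2}\epsilon^{-2})$, $\cO(\nu^{-2}\epsilon^{-1})$, or
$\cO(\nu^{-2}|\log\epsilon|)$ iterations, according as $f$ is general, convex, or strongly convex.
The constant $\nu$, defined in~\eqref{eq:const}, carries the dependence on $n$. The argument is
outlined there, and the counting of iterations is left to the techniques of~\cite{GRVZ18,GVZ}.
Our aim is to prove the three bounds by a single count, which is done in Theorem~\ref{thm:main}.
Section~\ref{sec:remarks} compares the proof with earlier ones and examines the hypotheses.

\section{The general subspace framework}\label{sec:general}

In the scheme of Conn et al.~\cite{CGST96}, iteration $k$ selects a subspace $\cS_k\subset\RR^n$
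and takes for $x_{k+1}$ an inexact minimizer of $f$ on $x_k+\cS_k$. Denote the error by
\[
    e_k \;=\; f_{k+1}-\inf\{f(x) : x\in x_k+\cS_k\}.
\]
The derivative-free framework is motivated by the criterion below,
which is~\cite[Proposition~2.1]{Zhang25}. Its original proof is already short and rests
on~\eqref{eq:taylor}. The classical limit-point argument needs only the continuity of $\nabla f$,
so we record it here. Section~\ref{sec:dfo} does not depend on it.

\begin{proposition}\label{prop:criterion}
Let $f$ be convex with bounded level sets, and let $\{f_k\}$ be nonincreasing. Then $f_k\to f_*$
if and only if $\dist(g_k,\cS_k)\to0$ and $e_k\to0$.
\end{proposition}

\begin{proof}
The iterates stay in a compact set.

(a) Sufficiency. Let $\bar x$ be a limit point of $\{x_k\}$, so that $f_k\to f(\bar x)$ by
monotonicity. Pick $s_k\in\cS_k$ with $s_k-g_k\to0$. For each $t\in\RR$, we have
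$f_{k+1}-e_k\le f(x_k-ts_k)$, and hence $f(\bar x)\le f(\bar x-t\nabla f(\bar x))$ in the limit
along a subsequence. Thus $\nabla f(\bar x)=0$, and $f(\bar x)=f_*$ by convexity.

(b) Necessity. Every limit point minimizes $f$, so $\dist(g_k,\cS_k)\le\|g_k\|\to0$. Both terms
defining $e_k$ lie in $[f_*,f_k]$, so $e_k\to0$.
\end{proof}

\section{The derivative-free subspace framework}\label{sec:dfo}

Algorithm~\ref{alg:dfo} is the framework of~\cite[Section~3]{Zhang25}, which goes back to the
thesis~\cite{Zhang12}. In practice, Step~\ref{stp:x} minimizes $f$ approximately on $x_k+\cS_k$,
but the two inequalities in that step are all that is required of the outcome. We read
$\hat g_k/\|\hat g_k\|$ as $0$ when $\hat g_k=0$.

\begin{algorithm}[htbp]
\caption{Derivative-free OptimIST~\cite{Zhang25}}\label{alg:dfo}
Given $x_0\in\RR^n$, $\delta_0>0$, and $\eta>0$, perform these steps for $k=0,1,2,\dots$
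\begin{algorithmic}[1]
    \State Form an estimate $\hat g_k$ of $g_k$.
    \State Select a subspace $\cS_k$ containing $\hat g_k$.
    \State\label{stp:x}Find $x_{k+1}\in x_k+\cS_k$ with $f_{k+1}\le f_k$ and
    \begin{equation}\label{eq:sd}
        f_{k+1}\;\le\;\max\bigl\{f_k-\eta\delta_k^2,\;
        f(x_k-\delta_k\hat g_k/\|\hat g_k\|)\bigr\}.
    \end{equation}
    \State\label{stp:delta}The iteration \emph{succeeds} if $\|\hat g_k\|\ge\eta\delta_k$ and
    $f_{k+1}\le f_k-\eta\delta_k^2$, and \emph{fails} otherwise. Set $\delta_{k+1}=2\delta_k$
    after a success and $\delta_{k+1}=\delta_k/2$ after a failure.
\end{algorithmic}
\end{algorithm}

\subsection{Iteration complexity and global convergence}\label{ssec:main}

We adopt the accuracy condition and the constants of~\cite{Zhang25}.

\begin{assumption}\label{asm:g}
For some $\zeta>0$, we have $\|\hat g_k-g_k\|\le\zeta\delta_k$ at every iteration.
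\end{assumption}

Let $K_\epsilon=\inf\{k\ge0 : \|g_k\|\le\epsilon\}$. Since $K_\epsilon=0$ when
$\epsilon\ge\|g_0\|$, we consider $0<\epsilon<\|g_0\|$ and put
\begin{equation}\label{eq:const}
    \mu=\frac{2}{L+2\eta+4\zeta},\qquad
    \nu=\min\Bigl\{\frac{\delta_0}{\|g_0\|},\,\frac\mu2\Bigr\}.
\end{equation}

Before iteration $K_\epsilon$, the gradient norm has two lower bounds: the tolerance $\epsilon$,
and whatever bound $\omega(r_k)$ the shape of $f$ provides. The \textbf{idea} is to use their
maximum as a weight on the axis of function values. Every success then uses up the same minimum
amount of weighted length.

\begin{theorem}\label{thm:main}
Let Algorithm~\ref{alg:dfo} satisfy Assumption~\ref{asm:g}, and let $0<\epsilon<\|g_0\|$.
If $\omega:[0,\infty)\to[0,\infty)$ is nondecreasing and $\|g_k\|\ge\omega(r_k)$ for all $k$, then
\begin{equation}\label{eq:main}
    K_\epsilon\;\le\;\log_2\frac{\delta_0}{\nu\epsilon}+\frac{2I}{\eta\nu^2},
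    \qquad\text{where}\quad
    I=\int_0^{r_0}\frac{dt}{\max\{\epsilon,\,\omega(t)\}^2}.
\end{equation}
Such an $\omega$ can be chosen so that
\begin{enumerate}[label=\normalfont{(\roman*)}]
    \item $I=r_0\,\epsilon^{-2}$, with no further assumption;
    \item $I\le 2R\,\epsilon^{-1}$, if $f$ is convex and each $x_k$ is within distance $R$ of some
    minimizer of $f$ (such an $R$ exists whenever $\{x: f(x)\le f_0\}$ is bounded);
    \item $I\le\bigl[1+2\ln(\|g_0\|/\epsilon)\bigr]/(2\sigma)$, if $f$ is strongly convex with
    modulus $\sigma>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A failed iteration. If iteration $k$ fails, then $\|\hat g_k\|<(\eta+\zeta+L/2)\delta_k$.
This is clear if $\|\hat g_k\|<\eta\delta_k$. Otherwise, $f_{k+1}>f_k-\eta\delta_k^2$, and the unit
vector $u=\hat g_k/\|\hat g_k\|$ satisfies $g_k^\top u\ge\|\hat g_k\|-\zeta\delta_k$.
By~\eqref{eq:sd} and~\eqref{eq:taylor},
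\[
    -\eta\delta_k^2\;<\;f(x_k-\delta_ku)-f_k\;\le\;-\delta_k\|\hat g_k\|+(\zeta+L/2)\delta_k^2,
\]
which is the claim. Hence $\|g_k\|\le\|\hat g_k\|+\zeta\delta_k<\delta_k/\mu$, and so
$\delta_{k+1}=\delta_k/2>\nu\|g_k\|$.

(b) The count. Let $h(t)=\max\{\epsilon,\omega(t)\}$, so that $\|g_k\|\ge h(r_k)$ for
$k<K_\epsilon$. Fix an integer $K$ with $0\le K\le K_\epsilon$. Then
\begin{equation}\label{eq:radius}
    \delta_k\;\ge\;\nu h(r_k)\qquad\text{for }0\le k\le K.
\end{equation}
Indeed, this holds for $k=0$ by~\eqref{eq:const}, and the right-hand side never increases. The
left-hand side decreases only at a failure, where $\delta_{k+1}>\nu\|g_k\|\ge\nu h(r_k)$ by~(a).
As $h$ is nondecreasing, each successful $k<K$ therefore satisfies
\[
    \int_{r_{k+1}}^{r_k}\frac{dt}{h(t)^2}\;\ge\;\frac{\eta\delta_k^2}{h(r_k)^2}\;\ge\;\eta\nu^2.
\]
The intervals $(r_{k+1},r_k)$ are disjoint subsets of $[0,r_0]$, so the number $s$ of these
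successes is at most $I/(\eta\nu^2)$. Finally, $2^{2s-K}\delta_0=\delta_K\ge\nu\epsilon$ gives
$K\le\log_2(\delta_0/(\nu\epsilon))+2s$. Since $K\le K_\epsilon$ was arbitrary, \eqref{eq:main}
follows.

(c) The integral. For~(i), take $\omega=0$. For~(ii), a minimizer $x_*$ within distance $R$ of
$x_k$ gives $r_k\le g_k^\top(x_k-x_*)\le R\|g_k\|$. Take $\omega(t)=t/R$ to obtain
\[
    I\;\le\;\int_0^{R\epsilon}\frac{dt}{\epsilon^2}+\int_{R\epsilon}^\infty\frac{R^2\,dt}{t^2}
    \;=\;\frac{2R}{\epsilon}.
\]
For~(iii), minimizing both sides of $f(x_k+d)\ge f_k+g_k^\top d+\sigma\|d\|^2/2$ over $d$ gives
$r_k\le\|g_k\|^2/(2\sigma)$. Take $\omega(t)=\sqrt{2\sigma t}$ to obtain
\[
    I\;\le\;\int_0^{\epsilon^2/(2\sigma)}\frac{dt}{\epsilon^2}
    +\int_{\epsilon^2/(2\sigma)}^{\|g_0\|^2/(2\sigma)}\frac{dt}{2\sigma t}
    \;=\;\frac{1+2\ln(\|g_0\|/\epsilon)}{2\sigma}.\qedhere
\]
\end{proof}

The logarithm in~\eqref{eq:main} does not affect the orders. With $q=1/(2\eta\nu)\ge1$, it equals
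$\log_2q+\log_2(2\eta\delta_0/\epsilon)$, which is at most
$q^2\bigl(1+|\log_2(2\eta\delta_0/\epsilon)|\bigr)$. For $\epsilon\le1/2$, cases (i)--(iii) thus
give, respectively,
\begin{equation}\label{eq:orders}
    K_\epsilon=\cO(\nu^{-2}\epsilon^{-2}),\qquad
    K_\epsilon=\cO(\nu^{-2}\epsilon^{-1}),\qquad
    K_\epsilon=\cO(\nu^{-2}|\log\epsilon|).
\end{equation}
These are the bounds of~\cite{Zhang25}. The hidden constants involve only $\eta$, $\delta_0$,
$r_0$, $\|g_0\|$, and, where relevant, $R$ or $\sigma$.

Global convergence follows. By~(i), $K_\epsilon$ is finite for every $\epsilon>0$, and each tail
of a run is itself a run. Hence
\begin{equation}\label{eq:liminf}
    \liminf_{k\to\infty}\|g_k\|=0.
\end{equation}
In cases (ii) and (iii), the inequality $\omega(r_k)\le\|g_k\|$ and the monotonicity of $\{r_k\}$
then force $f_k\to f_*$. In these cases $g_k\to0$ as well, because~\eqref{eq:taylor} with
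$d=-g_k/L$ yields $\|g_k\|^2\le2Lr_k$.

\subsection{Evaluation complexity and dependence on the dimension}\label{ssec:eval}

We now count function evaluations for the implementation proposed
in~\cite[Subsections~3.2--3.4]{Zhang25}. There, $\hat g_k$ is the forward-difference gradient with
increment $\tau\delta_k$, where $\tau>0$, and it costs $n$ evaluations. By~\eqref{eq:taylor}, each
component has an error of at most $L\tau\delta_k/2$, so Assumption~\ref{asm:g} holds with
$\zeta=L\tau\sqrt n/2$.

In Step~\ref{stp:x}, an arbitrary solver spends $\cO(1)$ evaluations on $x_k+\cS_k$. Its output is
accepted if it reduces $f$ by at least $\eta\delta_k^2$. If not, $x_{k+1}$ is the best of this
output, $x_k$, and $x_k-\delta_k\hat g_k/\|\hat g_k\|$. Both inequalities of Step~\ref{stp:x} hold
either way, and the whole iteration costs $n+\cO(1)$ evaluations.

Let $\tau=\cO(n^{-p})$ with $0\le p\le1/2$. As in~\cite{Zhang25}, regard $L$ and the quantities
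listed after~\eqref{eq:orders} as constants. Then
\[
    \nu^{-1}\;=\;\max\bigl\{\|g_0\|/\delta_0,\;L+2\eta+2L\tau\sqrt n\bigr\}\;=\;\cO(n^{1/2-p}).
\]
By~\eqref{eq:orders}, the number of evaluations needed to reach $x_{K_\epsilon}$ is
\[
    \cO(n^{2-2p}\epsilon^{-2}),\qquad \cO(n^{2-2p}\epsilon^{-1}),\qquad
    \cO(n^{2-2p}|\log\epsilon|)
\]
in the three cases. For $p=1/2$, all of them are linear in $n$.

\section{Remarks on the proof and the hypotheses}\label{sec:remarks}

\subsection{Historical notes}

Part~(a) of the proof of Theorem~\ref{thm:main} is the usual Taylor estimate for a failed step.
It is stated in~\cite{Zhang25}, together with a lower bound on $\delta_k$ of the same kind
as~\eqref{eq:radius}. Reading the number of failures off the final step size is also standard;
see, e.g., Vicente~\cite{Vicente13}. For $\omega=0$, our argument is the familiar nonconvex one.
The simplification is that this same argument now proves the convex and strongly convex bounds,
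which have required separate and longer treatments.

The usual route to a gradient bound under convexity has two stages~\cite{Nesterov12}. One first
solves a recurrence to get a rate for $r_k$. One then sums the decreases again from an intermediate
index, and chooses that index to balance the two stages. With an adaptive step size, the failures
must be accounted for as well. Gradient bounds of the order $\epsilon^{-1}$ are known for direct
search~\cite{DV16} and for trust-region methods~\cite{Garmanjani20,GVZ}. In~\eqref{eq:main}, the
recurrence, the second summation, and the balancing are all replaced by the maximum under the
integral sign. The analyses closest to ours are the following.

\begin{enumerate}
    \item Kone\v{c}n\'y and Richt\'arik~\cite{KR14} give brief proofs of all three cases for
    a direct search whose step size never grows, with a special initialization in the convex cases.
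    Their proofs proceed one step size at a time and do not cover the doubling in
    Step~\ref{stp:delta}.
    \item Dzahini et al.~\cite[Theorem~2.3]{DRRZ24} sketch a unified argument for direct search
    with expansions. It already uses $\epsilon$, $r_k/R$, and $\sqrt{2\sigma r_k}$ as monotone
    lower bounds for $\|g_k\|$, one for each class. It sorts the iterations into three types and
    then appeals to the known rates of gradient descent. In the convex cases, it bounds the time to
    reach $r_k\le\epsilon$ rather than $K_\epsilon$.
    \item Davar and Grapiglia~\cite{DG25} give complete proofs, with evaluation bounds linear
    in $n$, for a finite-difference trust-region method that doubles and halves its radius. Their
    Lemmas~3.7 and~3.16 correspond to~\eqref{eq:radius} with constant and linear $h$. The radius
    bound and the count are redone for each class, and the convex results again concern $r_k$.
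    \item Cartis and Scheinberg~\cite{CS18} treat the three classes in one probabilistic framework,
    measuring progress by $f_0-f_k$, $1/r_k$, or $\log(1/r_k)$. Up to constants, these are
    primitives of $h^{-2}$ for $h(t)=1$, $t$, and $\sqrt t$. The last two yield bounds for function
    values.
\end{enumerate}

Bounding a number of steps by the integral of the reciprocal progress is the device behind the
variable drift theorem~\cite{Johannsen10,MRC09}. Rescaling function values by means of a lower
bound on the gradient is familiar from Kurdyka--{\L}ojasiewicz analysis~\cite{BNPS17}. Our
contribution is to carry the single weight $\max\{\epsilon,\omega\}$ through both the radius bound
and this integral, which bounds $K_\epsilon$ directly for all classes at once.

\subsection{An example delimiting the statement}

The sentence of~\cite{Zhang25} that announces the $\cO(\nu^{-2}\epsilon^{-1})$ bound mentions only
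convexity, whereas Proposition~2.1 there also assumes bounded level sets. The meaning of global
convergence is not spelled out either. We show that the bound $R$ in Theorem~\ref{thm:main}(ii)
cannot be dropped, even if a minimizer exists, and that~\eqref{eq:liminf} cannot be improved to
a limit.

\begin{proposition}\label{prop:example}
There exist a convex function on $\RR^2$ that attains its minimum and a run of
Algorithm~\ref{alg:dfo} on it such that Assumptions~\ref{asm:f} and~\ref{asm:g} hold, while
\[
    \limsup_{\epsilon\to0}\,\epsilon K_\epsilon=\infty
    \qquad\text{and}\qquad
    \limsup_{k\to\infty}\|g_k\|=1.
\]
\end{proposition}

\begin{proof}
(a) The function. Let $P$ be the projection onto $C=\{z\in\RR^2 : z_2\le-z_1^2\}$, and define
\[
    f(x)\;=\;\max\bigl\{z^\top x-\|z\|^2/2 : z\in C\bigr\}.
\]
Then $f$ is convex, and $f\ge0=f(0)$. The maximum is attained at $z=P(x)$, and $P$ is
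$1$-Lipschitz, so
\[
    0\;\le\;f(y)-f(x)-P(x)^\top(y-x)\;\le\;[P(y)-P(x)]^\top(y-x)\;\le\;\|y-x\|^2.
\]
Thus $\nabla f=P$, and Assumption~\ref{asm:f} holds with $L=1$. Given $\gamma>0$, choose $a>0$ so
that $z=(a,-a^2)$ has norm $\gamma$. The vector $(2a,1)$ is an outward normal to $C$ at $z$. For
$\lambda\ge0$, the point $x=z+\lambda(2a,1)$ therefore satisfies $\nabla f(x)=z$ and
$f(x)=\gamma^2/2+\lambda a^2$. Hence $f$ takes every value in $[\gamma^2/2,\infty)$ at a point where
its gradient has norm $\gamma$.

(b) The run. Build $\{\delta_k\}$ from consecutive blocks $j=0,1,2,\dots$, where block $j$ consists
of the $3^j$ alternating terms $2^{-j},2^{-j-1},\dots,2^{-j}$. Every ratio $\delta_{k+1}/\delta_k$
is $2$ or $1/2$, and $\sum_k\delta_k^2\le\sum_j(3/4)^j<\infty$. By~(a), we can choose $x_k$ with
\[
    f_k=1+\sum_{\ell\ge k}\delta_\ell^2,\qquad
    \|g_k\|=\begin{cases}1&\text{if }\delta_{k+1}=2\delta_k,\\
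    \delta_k/2&\text{if }\delta_{k+1}=\delta_k/2.\end{cases}
\]
Take $\eta=1$, $\hat g_k=g_k$, and $\cS_k=\RR^2$. Since $f_{k+1}=f_k-\delta_k^2$, the conditions of
Step~\ref{stp:x} hold. Since $\|g_k\|\ge\delta_k$ exactly when $\delta_{k+1}=2\delta_k$,
Step~\ref{stp:delta} reproduces $\{\delta_k\}$. We thus have a run of Algorithm~\ref{alg:dfo}, in
which $\|g_k\|\le1$ with equality infinitely often. For $\epsilon=2^{-j-1}$, the index $K_\epsilon$
is the first one of block $j$, namely $(3^j-1)/2$. Hence $\epsilon K_\epsilon\to\infty$
as $j\to\infty$.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{BNPS17}
J.~Bolte, T.~P. Nguyen, J.~Peypouquet, and B.~W. Suter.
From error bounds to the complexity of first-order descent methods for convex functions.
\emph{Math. Program.}, 165:471--507, 2017.

\bibitem{CS18}
C.~Cartis and K.~Scheinberg.
Global convergence rate analysis of unconstrained optimization methods based on probabilistic
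models. \emph{Math. Program.}, 169:337--375, 2018.

\bibitem{CGST96}
A.~R. Conn, N.~I.~M. Gould, A.~Sartenaer, and Ph.~L. Toint.
On iterated-subspace minimization methods for nonlinear optimization.
In \emph{Linear and Nonlinear Conjugate Gradient-Related Methods}. SIAM, 1996.

\bibitem{DG25}
D.~Davar and G.~N. Grapiglia.
A finite-difference trust-region method for convexly constrained smooth optimization.
arXiv:2510.17366, version of June 2026.

\bibitem{DV16}
M.~Dodangeh and L.~N. Vicente.
Worst case complexity of direct search under convexity.
\emph{Math. Program.}, 155:307--332, 2016.

\bibitem{DRRZ24}
K.~J. Dzahini, F.~Rinaldi, C.~W. Royer, and D.~Zeffiro.
Revisiting theoretical guarantees of direct-search methods.
arXiv:2403.05322, version of March 2024. Later retitled \emph{Direct-search methods in the year
2025: Theoretical guarantees and algorithmic paradigms}.

\bibitem{Garmanjani20}
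R.~Garmanjani.
A note on the worst-case complexity of nonlinear stepsize control methods for convex smooth
unconstrained optimization. Preprint, 2020.

\bibitem{GRVZ18}
S.~Gratton, C.~W. Royer, L.~N. Vicente, and Z.~Zhang.
Complexity and global rates of trust-region methods based on probabilistic models.
\emph{IMA J. Numer. Anal.}, 38:1579--1597, 2018.

\bibitem{GVZ}
S.~Gratton, L.~N. Vicente, and Z.~Zhang.
Optimization by space transformation and decomposition.
Preprint, \url{http://hdl.handle.net/10397/92512}.

\bibitem{Johannsen10}
D.~Johannsen.
\emph{Random Combinatorial Structures and Randomized Search Heuristics}.
Ph.D. thesis, Universit\"at des Saarlandes, 2010.

\bibitem{KR14}
J.~Kone\v{c}n\'y and P.~Richt\'arik.
Simple complexity analysis of simplified direct search. arXiv:1410.0390, 2014.

\bibitem{MRC09}
B.~Mitavskiy, J.~E. Rowe, and C.~Cannings.
Theoretical analysis of local search strategies to optimize network communication subject to
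preserving the total number of links.
\emph{Int. J. Intell. Comput. Cybern.}, 2:243--284, 2009.

\bibitem{Nesterov12}
Yu.~Nesterov. How to make the gradients small. \emph{Optima}, 88:10--11, 2012.

\bibitem{Vicente13}
L.~N. Vicente. Worst case complexity of direct search.
\emph{EURO J. Comput. Optim.}, 1:143--153, 2013.

\bibitem{Zhang12}
Z.~Zhang. \emph{On Derivative-Free Optimization Methods}.
Ph.D. thesis, Chinese Academy of Sciences, Beijing, 2012.

\bibitem{Zhang25}
Z.~Zhang.
Scalable derivative-free optimization algorithms with low-dimensional subspace techniques.
arXiv:2501.04536, 2025.

\end{thebibliography}
\end{document}
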